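# NODE-WISE CALIBRATION ON A CONNECTED GRAPH REACHES FULL DIMENSION AT DEPTH EXACTLY N − 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Signed spectral calibration corrects the state of a graph neural network by a step $I-DL$, where $L$ is the normalized Laplacian and $D$ is diagonal. A recent lemma motivates sharing one coefficient across nodes: a single step is a spectral filter only when $D$ is scalar. We ask what sharing gives up when steps are composed. We consider linear stacks of these steps, with unrestricted real coefficients, on a connected graph with $N$ nodes. Among operators that fix the zero-frequency mode, the stacks fill an open set exactly when their depth is at least $N-1$. Depth $2N$ approximates every such operator, and depth $7N-3$ realizes each one exactly. On bounded-degree graphs, the worst-case depth of a rank-$r$ correction to the identity has the order of $r$ plus the diameter. The gain extends to spectral filters themselves. On some graphs, two steps realize a filter of polynomial degree $N-1$. On a family of trees, $O(\log^2N)$ steps compute the global average exactly, while polynomial filters need degree at least $N^{1/4-o(1)}$ to approximate it.

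## 1 INTRODUCTION

Graph neural networks often adjust their frequency response through a few learned coefficients. These can be shared across the graph or assigned to individual nodes. Anonymous (2026) introduce signed spectral calibration (SSC) by first considering the node-wise step $I-DL$ and then restricting it to $D=\tau I$. Their Lemma 1, which we call the *sharing lemma*, supports this restriction: on a connected graph, $I-DL$ is a function of $L$ if and only if $D$ is scalar. For one step, sharing therefore loses no spectral filter.

Networks, however, compose steps. A stack of $K$ shared steps is a polynomial of degree at most $K$ in $L$. Node-wise steps do not commute, and their departures from spectral form can cancel. We ask whether the sharing lemma extends to stacks, and how many node-wise steps a given operator requires.

Every step fixes the zero-frequency mode. Operators with this property form a space of dimension $N(N-1)$, and each step has $N$ parameters, so filling an open set takes at least $N-1$ steps. Bottlenecks, symmetries, or repeated eigenvalues might be expected to waste parameters. We show that the count is attained on every connected graph.

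Our results concern the calibration steps alone, without intervening propagation or nonlinearities. As in the sharing lemma, coefficients are unrestricted and chosen freely at each node. Our contributions are:

- We prove that $N-1$ is the exact depth at which node-wise calibration reaches full dimension. With complex coefficients, this depth realizes almost every operator fixing the zero-frequency mode. With real coefficients, $7N-3$ steps realize all of them (Theorem 1).
- On every connected bounded-degree graph, we determine the worst-case depth of rank-$r$ corrections up to a factor depending only on the degree bound. It is $r$ plus the diameter (Theorem 2).
- We show that the sharing lemma cannot be extended even to two steps (Proposition 1). For global averaging on suitable trees, node-wise calibration is exponentially shallower than every polynomial filter (Theorem 3).

## 2 BACKGROUND

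**Graph filtering.** Let $G=(V,E)$ be a connected simple undirected graph with $N\ge2$ nodes, adjacency matrix $A$, and diameter $\rho$. With $\widetilde d_i=\deg(i)+1$ and $\widetilde D=\mathrm{Diag}(\widetilde d)$, define

$$L=I-\widetilde D^{-1/2}(A+I)\widetilde D^{-1/2},\qquad \omega=\widetilde D^{1/2}\mathbf 1,\qquad \Pi=\omega\omega^\top/\|\omega\|_2^2 .$$

The matrix $L$ is positive semidefinite, and $\omega$ spans its kernel. Hence every proper principal submatrix $L_S$ is positive definite. A spectral filter is a matrix $f(L)$. By interpolation, it is a polynomial in $L$ of degree at most $N-1$. The filter $\Pi$ is degree-weighted global averaging.

**Node- and edge-dependent filters.** The node-variant filters of Segarra et al. (2017) are sums $\sum_kD_kL^k$ with diagonal $D_k$. Their expressivity depends on the spectrum: on a complete graph, they span only $2N$ dimensions at any order. Coutino et al. (2019) allow free edge weights and observe that low-order filters of this kind can match some higher-order polynomials. With free edge weights, every matrix is a finite product of local matrices on any connected graph (Cheng, 2019). The closest result to Theorem 1 is due to Kar et al. (2021), who obtain almost every complex matrix in $N$ rounds on a digraph with a Hamiltonian cycle, again with free edge weights. Our layers have one parameter per node, and our undirected graphs need only be connected.

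**Averaging and matrix factorization.** Shared steps at reciprocal eigenvalues compute the average in finite time (Kibangou, 2012). Free edge weights do so within twice the radius of the graph (see Hendrickx et al., 2014). Ye & Lim (2016) establish generic Toeplitz factorizations by exhibiting one full-rank Jacobian, and then pass to all matrices by taking products. Ju & Kim (2026) study this approach for other structured families. We follow the same outline, for which the main difficulty is finding a nonsingular Jacobian on an arbitrary graph.

## 3 DEPTH OF NODE-WISE CALIBRATION

**Layer overview.** A *layer* is a matrix $I-DL$ with $D$ real and diagonal. Define

$$\mathcal P_K=\{(I-D_KL)\cdots(I-D_1L)\},\qquad \mathcal A=\{M\in\mathbb R^{N\times N}:M\omega=\omega\}.$$

We call the operators in $\mathcal A$ *admissible*. Since $I$ is a layer, $\mathcal P_K\subseteq\mathcal P_{K+1}\subseteq\mathcal A$. Interior, density, and measure refer to the affine space $\mathcal A$.

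### 3.1 ARBITRARY OPERATORS

A diagonal rescaling of $L$ can be absorbed into the node-wise coefficients. This freedom removes the need for spectral assumptions.

**Lemma 1 (Nowhere-zero modes).** *Let $H=L_S$, where $S\subseteq V$ induces a connected graph. There is a positive diagonal $\Lambda$ such that no eigenvector of $\Lambda^{1/2}H\Lambda^{1/2}$ has a zero entry. In particular, its eigenvalues are simple.*

**Theorem 1 (Depth threshold).** *On every connected graph with $N\ge2$ nodes:*

1. *$\mathcal P_K$ has nonempty interior if and only if $K\ge N-1$. For smaller $K$, its closure has measure zero.*
2. *With complex coefficients, $N-1$ layers realize every complex matrix fixing $\omega$, outside a proper algebraic subset.*
3. *With real coefficients, $\mathcal P_{2N}$ is dense, $\mathcal P_{3N-1}$ contains every invertible admissible operator, and $\mathcal P_{7N-3}=\mathcal A$.*

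The proof assigns one layer to each nonzero mode of the rescaled Laplacian. Layer $b$ almost annihilates mode $b$, and its $N$ coefficients control the image of that mode. When the residual amplitudes have widely separated scales, the normalized Jacobian approaches an invertible block triangular matrix. Appendices A.1 and A.2 give the proofs.

**Corollary 1 (Local factorization).** *On every connected undirected graph with $N\ge2$ nodes, almost every complex $N\times N$ matrix is a product of $N-1$ complex matrices supported on the edges and the diagonal.*

For undirected graphs, this removes the Hamiltonian assumption of Kar et al. (2021). The number $N-1$ is optimal on a path, whose endpoints are $N-1$ hops apart.

### 3.2 LOW-RANK CORRECTIONS

An operator that changes only a few directions can require far fewer layers.

**Theorem 2 (Rank plus diameter).** *Let $G$ be connected, with maximum degree at most $d$ and diameter $\rho$, and let $1\le r\le N-1$. Every admissible $M$ with $\operatorname{rank}(M-I)\le r$ is a product of at most $C_d(r+\rho)$ layers, where $C_d$ depends only on $d$. Some such $M$ lies outside the closure of $\mathcal P_K$ for every $K<\max\{r,\rho\}$.*

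For example, removing $r$ nonzero-frequency modes while preserving all the others takes $O_d(r+\rho)$ layers, however small the eigenvalue gaps are.

The construction uses pipelined communication along a tree, a standard technique in distributed computing (Peleg, 2000). A calibration stack has no spare memory, so messages must pass through nodes that already hold data. We cancel the interference by running the pipeline twice, following the register technique of Ben-Or & Cleve (1992) and catalytic computation (Buhrman et al., 2014). Appendix A.3 gives the proof.

## 4 COMPARISON WITH POLYNOMIAL FILTERS

We now require the whole stack to be a spectral filter. The lower bounds below hold for all polynomials in $L$, and therefore for shared SSC stacks.

### 4.1 TWO LAYERS

**Proposition 1 (Maximal degree at depth two).** *Let $N\ge4$ with $3\nmid N$, and let $G$ be a triangle with a pendant path, on $N$ nodes in total. Two layers with coefficients in $(-1,1)$ realize a spectral filter that is not a polynomial in $L$ of degree less than $N-1$.*

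A spectral filter in $\mathcal P_1$ has degree at most one by the sharing lemma. In $\mathcal P_2$, the degree can already be the largest possible, even within the coefficient range used by SSC.

### 4.2 GLOBAL AVERAGING

**Theorem 3 (Exponential separation on trees).**

1. *On every tree with maximum degree at most $d$ and diameter $\rho$, the filter $\Pi$ is a product of $O_d(\rho\log N)$ layers.*
2. *There are arbitrarily large trees of maximum degree three and diameter $O(\log N)$ on which every real polynomial $p$ with $\|p(L)-\Pi\|_2\le1/3$ has degree $\Omega(N^{1/4}/\log^{3/4}N)$.*

On these trees, $O(\log^2N)$ node-wise layers give the exact average. The upper bound combines Theorem 2 with nested dissection (George, 1973). The lower bound places eigenvalues near a grid and applies the argument of Ehlich & Zeller (1964) and Rivlin & Cheney (1966). Appendix A.4 proves both results of this section.

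## 5 CONCLUSION

Sharing a calibration coefficient loses no spectral filter at depth one, and this guarantee already fails at depth two. Unrestricted node-wise stacks attain the parameter-counting threshold on every connected graph. On bounded-degree graphs, they also attain the rank and locality bounds up to constants.

These results concern representation. The general constructions do not bound coefficient sizes or show that training finds them, so they are compatible with the experiments of Anonymous (2026) favoring shared coefficients. The least depth at which real stacks become dense lies between $N-1$ and $2N$, and we have not determined it.

## A THEORETICAL ANALYSIS

We work with $H=L_S$ for a connected set $S\subseteq V$, because later proofs apply earlier ones to subgraphs. Write $n=|S|$ and $m=\operatorname{rank}H$. Thus $m=n-1$ if $S=V$, and $m=n$ otherwise. A layer of $H$ is a matrix $I-DH$, and an operator is admissible if it fixes $\ker H$ pointwise. Admissible operators form an affine space of dimension $nm$.

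We use three standard facts from algebraic geometry:

- The image of a polynomial map in $k$ variables lies in an algebraic set of dimension at most $k$.
- If a complex polynomial map has a surjective differential somewhere, its image contains the complement of a proper algebraic subset.
- Two coprime polynomials on $\mathbb C^n$ have a common zero set of dimension at most $n-2$.

### A.1 NOWHERE-ZERO MODES

*Proof of Lemma 1.* The case $n=1$ is immediate. Otherwise, let $F(\xi)=\det(\mathrm{Diag}(\xi)-H)$, and let $F_i$ be the principal minor obtained by deleting row and column $i$.

The polynomial $F$ is irreducible. Indeed, it has degree one in each variable, so a nontrivial factorization would split the variables into two nonempty sets. Take $i$ and $j$ on opposite sides. The coefficient of $\xi_1\cdots\xi_n$ is one. The coefficient of the monomial omitting both $\xi_i$ and $\xi_j$ must therefore be the product of the coefficients omitting each separately:

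$$H_{ii}H_{jj}-H_{ij}^2=H_{ii}H_{jj}.$$

Thus no edge crosses the split, contradicting connectivity.

Each $F_i$ is nonzero and independent of $\xi_i$, so it is coprime to $F$. The scalar multiples of their common zeros lie in an algebraic set of dimension at most $n-1$. Choose a positive vector $\xi^*$ outside these $n$ sets, and put $\Lambda=\mathrm{Diag}(\xi^*)^{-1}$.

Suppose that $\Lambda^{1/2}H\Lambda^{1/2}u=\lambda u$, with $u\ne0$, $\lambda\ne0$, and $u_i=0$. Then $\Lambda^{1/2}u$ is a null vector of $\mathrm{Diag}(\lambda\xi^*)-H$ with zero $i$th entry. Hence $F(\lambda\xi^*)=F_i(\lambda\xi^*)=0$, contrary to the choice of $\xi^*$.

The eigenvalue zero occurs only when $S=V$, and its eigenvector $\Lambda^{-1/2}\omega$ has no zero entry. Finally, an eigenspace of dimension at least two would contain a nonzero vector with a zero entry. □

### A.2 DEPTH THRESHOLD

*Proof of Theorem 1.* We prove the theorem for $H$, with $m$, $2m+2$, $3m+2$, and $7m+4$ in place of $N-1$, $2N$, $3N-1$, and $7N-3$.

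**Step 1: lower bound and coordinates.** If $K<m$, products of $K$ layers have fewer than $nm$ parameters. They lie in a proper algebraic subset of the admissible operators, which is closed and has measure zero.

For the upper bounds, observe that

$$\Lambda^{-1/2}(I-DH)\Lambda^{1/2}=I-(D\Lambda^{-1})(\Lambda^{1/2}H\Lambda^{1/2}).$$

This conjugation gives a bijection on layers and on admissible operators. By Lemma 1, we may assume that $H$ has distinct positive eigenvalues $\lambda_1,\dots,\lambda_m$, with nowhere-zero orthonormal eigenvectors $u_1,\dots,u_m$. If $H$ is singular, we add $\lambda_0=0$ and its unit eigenvector $u_0$.

Below, $a$ ranges over all $n$ eigenvectors, while $b$ and $l$ range over $1,\dots,m$. The numbers $u_a^\top Mu_b$ are coordinates on the admissible operators.

Consider $m$ layers at the point $D_l=\tau_lI$, and write $t_l(\lambda)=1-\tau_l\lambda$. The derivative of coordinate $(a,b)$ with respect to $D_l$, in direction $\mathrm{Diag}(\delta)$, is

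$$-\lambda_b\,c_l(a,b)\,u_a^\top\mathrm{Diag}(\delta)u_b,\qquad c_l(a,b)=\prod_{s>l}t_s(\lambda_a)\prod_{s<l}t_s(\lambda_b).\tag{1}$$

Since $u_b$ has no zero entry, the linear map

$$\delta\longmapsto\big(u_a^\top\mathrm{Diag}(\delta)u_b\big)_a\tag{2}$$

is a bijection of $\mathbb R^n$ for each $b$.

**Step 2: a nonsingular Jacobian.** Set $\varepsilon_l=\varepsilon^{m+1-l}$ and $\tau_l=(1-\varepsilon_l)/\lambda_l$. Then $t_l(\lambda_l)=\varepsilon_l$, while $t_l(\lambda_a)$ has a nonzero limit as $\varepsilon\downarrow0$ whenever $a\ne l$.

For small $\varepsilon>0$, divide row $(a,b)$ of the Jacobian by the nonzero number $-\lambda_bc_b(a,b)$. The multiplier of $u_a^\top\mathrm{Diag}(\delta)u_b$ in (1) becomes

$$\frac{c_l(a,b)}{c_b(a,b)}=\begin{cases}\displaystyle\prod_{b\le s<l}t_s(\lambda_b)\Big/\prod_{b<s\le l}t_s(\lambda_a),&l>b,\\[2mm] 1,&l=b,\\[1mm] \displaystyle\prod_{l<s\le b}t_s(\lambda_a)\Big/\prod_{l\le s<b}t_s(\lambda_b),&l<b.\end{cases}$$

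For $l>b$, the numerator contains $\varepsilon_b$. At most one denominator factor tends to zero, namely $\varepsilon_a$ with $a>b$. Since $\varepsilon_b/\varepsilon_a=\varepsilon^{a-b}$, the ratio tends to zero whether or not this factor is present. For $l<b$, every denominator factor has a nonzero limit, so the ratio converges.

Group rows by $b$ and columns by $l$. The normalized Jacobian converges to a block triangular matrix whose diagonal blocks are the invertible maps (2). It is therefore invertible for small $\varepsilon>0$, which proves part 2.

The product at this point is itself invertible. By the inverse function theorem, products of $m$ real layers contain a nonempty open set $\mathcal O$ of invertible admissible operators. This proves part 1.

**Step 3: density.** Now take $\tau_l=1/\lambda_l$. The product is the orthogonal projector $\Pi_H$ onto $\ker H$, which is zero if $H$ is invertible. With $D_l=\tau_lI+\varepsilon\,\mathrm{Diag}(\delta_l)$, the product becomes $\Pi_H+\varepsilon X+O(\varepsilon^2)$, where the coordinates of $X$ are the sums of (1) over $l$.

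At this point, $c_l(a,b)\ne0$ exactly when $a\le l\le b$. Thus $X$ is upper triangular in the eigenbasis, and its column $b$ depends only on $\delta_1,\dots,\delta_b$. By (2), we can choose $\delta_1,\delta_2,\dots$ successively to prescribe all entries with $a\le b$ and $b\ge1$. One further layer gives

$$\big(\Pi_H+\varepsilon X+O(\varepsilon^2)\big)(I+H/\varepsilon)\longrightarrow\Pi_H+XH.$$

Hence every admissible upper triangular operator is a limit of products of $m+1$ layers. The same argument applies with the positive eigenvalues listed in reverse order.

In the eigenbasis, an admissible operator has the form

$$M=\begin{pmatrix}1&\phi^\top\\0&B\end{pmatrix},\tag{3}$$

where the first row and column are absent if $H$ is invertible. A dense set of matrices $B$ factor as $B_1B_2$, with $B_1$ lower and $B_2$ upper triangular. For these,

$$M=\begin{pmatrix}1&0\\0&B_1\end{pmatrix}\begin{pmatrix}1&\phi^\top\\0&B_2\end{pmatrix}.$$

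Products of $2m+2$ layers are therefore dense.

**Step 4: exact realization.** If $M$ is invertible and admissible, the set $\{O^{-1}M:O\in\mathcal O\}$ is open. It contains a product of $2m+2$ layers, so $M$ is a product of $3m+2$ layers.

Suppose instead that $B$ in (3) has nullity $k\ge1$. The product $\prod_{l\le k}(I-H/\lambda_l)$ has the form $\mathrm{Diag}(1,B_0)$, where $B_0$ also has nullity $k$. Write $B=B_1B_0B_2$ with $B_1$ and $B_2$ invertible. Then

$$M=\begin{pmatrix}1&0\\0&B_1\end{pmatrix}\begin{pmatrix}1&0\\0&B_0\end{pmatrix}\begin{pmatrix}1&\phi^\top\\0&B_2\end{pmatrix},$$

which takes at most $2(3m+2)+m=7m+4$ layers. □

*Proof of Corollary 1.* If $M\omega$ has no zero entry, let $\Lambda_M=\mathrm{Diag}\big((M\omega)_i/\omega_i\big)$. The matrix $\Lambda_M^{-1}M$ fixes $\omega$. The rational map $M\mapsto\Lambda_M^{-1}M$ is the identity on matrices fixing $\omega$, so almost every $M$ is mapped outside the exceptional set of Theorem 1(2). Factor its image and absorb $\Lambda_M$ into the last layer. □

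### A.3 LOW-RANK CORRECTIONS

We first record two properties of layers whose coefficients vanish outside a given set of nodes.

**Lifting.** Let $U$ be connected, with $H_U$ positive definite. A product of layers supported on $U$ has the form $I-XH$, with $X$ supported on $U\times U$. Its restriction to $\mathbb R^U$ is $I-X_UH_U$. This restriction is the corresponding product of layers of $H_U$, and it determines $X$. Every factorization of $I-X_UH_U$ therefore lifts to a factorization of $I-XH$ of the same length. By Appendix A.2, at most $7|U|+4$ layers are needed for any such $X$.

**Parallel execution.** If the supports of $D$ and $D'$ are disjoint and nonadjacent, then $DHD'=D'HD=0$. The two layers commute, and their product is the single layer $I-(D+D')H$. Stacks on such sets can thus run simultaneously.

**Lemma 2 (Positive definite case).** *Let $S\subsetneq V$ induce a connected graph of maximum degree at most $d$ and diameter at most $\rho'$, and let $r\ge1$. Every operator $M$ on $\mathbb R^S$ with $\operatorname{rank}(M-I)\le r$ is a product of $O_d(r+\rho')$ layers of $H=L_S$.*

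*Proof.* Distances refer to the induced graph. Orthogonality refers to $\langle x,y\rangle=x^\top Hy$. Write $[a,b]=ab^\top H$, so that $[a,b]x=\langle b,x\rangle a$.

**Step 1: registers and gates.** Choose a maximal set $\mathcal C$ of *centers* at pairwise distances at least 18. Every node is within distance 17 of a center, so $n=O_d(|\mathcal C|)$. If the diameter is below 16 or $|\mathcal C|<2r$, then $n=O_d(r)$ and Appendix A.2 suffices.

Otherwise, a geodesic of length eight starts at each center $c$. Select its nodes at distances $0,2,4,6,8$ from $c$. All selected nodes, over all centers, are distinct and nonadjacent. Their normalized coordinate vectors $e_i/\sqrt{H_{ii}}$ are therefore orthonormal. We call these vectors *registers* and name the five at $c$, in order, $z_c,p_c,q_c,p'_c,q'_c$. The *content* of register $f$ in state $x$ is $\langle f,x\rangle$.

Join two centers when their distance is at most 35. The resulting graph is connected with diameter at most $\rho'$, as one sees by assigning a nearest center to each node of a geodesic. Fix a breadth-first tree in it, with root $o$ and depths $h(c)\le\rho'$. Its first $2r$ centers $c_1,\dots,c_{2r}$ lie in a connected set of $O(r)$ original nodes. Put

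$$z_j=z_{c_j},\qquad Z=\operatorname{span}\{z_1,\dots,z_{2r}\},\qquad Y=Z^\perp.$$

A *gate at $c$* is an operator $I+[a,b]$ with $a$ and $b$ supported within distance 43 of $c$. By lifting, a gate costs $O_d(1)$ layers supported on that ball. A family of commuting gates, with at most three at each center, also costs $O_d(1)$ layers. To see this, color the centers with $O_d(1)$ colors so that centers of the same color are at least 88 apart, and run each color in parallel.

For distinct registers $f$ and $g$, write $f\mathrel{+}=g$ for $I+[f,g]$. This operator adds the content of $g$ to that of $f$, and its inverse is $I-[f,g]$.

**Step 2: shears.** We show that, for any $y_1,\dots,y_{2r}\in Y$, the operator

$$I+\sum_j[y_j,z_j]\tag{4}$$

costs $O_d(r+\rho')$ layers. Multiplying two operators of this form adds their vectors $y_j$.

Let $W$ be the span of all $p_c,q_c$, and let $W'$ be the span of all $p'_c,q'_c$. Each $y_j$ is the sum of a vector orthogonal to $Z\oplus W$ and a vector in $W$. The latter is orthogonal to $Z\oplus W'$. Since $W$ and $W'$ play symmetric roles, it suffices to treat the case $y_j\perp Z\oplus W$.

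The projection of a coordinate vector $e_i$ onto $(Z\oplus W)^\perp$ is supported within distance one of $i$. Expanding $y_j$ in coordinates, projecting, and grouping nodes by a nearest center gives

$$y_j=\sum_cy_{j,c},$$

where $y_{j,c}\perp Z\oplus W$ is supported within distance 18 of $c$.

For $j=1,\dots,2r$ in order, run the following *wave*:

1. Inject the $j$th value by $p_{c_j}\mathrel{+}=z_j$.
2. Along the tree path from $c_j$ to $o$, apply $p_{\mathrm{parent}(c)}\mathrel{+}=p_c$.
3. Apply $q_o\mathrel{+}=p_o$, and then $q_c\mathrel{+}=q_{\mathrm{parent}(c)}$ at every other center, in order of depth.
4. After each $q_c$ is updated, apply the *tap* $I+[a_{j,c},q_c]$.

The vectors $a_{j,c}$ will be chosen in $\operatorname{span}\{y_{1,c},\dots,y_{2r,c}\}$. Taps then change no content in $Z\oplus W$, and all gates in the waves fix the vectors that taps add.

Let $\zeta_j=\langle z_j,x\rangle$ for the input $x$. Before wave $j$, no content in $W$ depends on $\zeta_j$. That wave delivers $\zeta_j$ to every $q_c$ with coefficient one. Its tap at $c$ therefore reads

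$$\zeta_j+\sum_{k<j}\beta^{c}_{jk}\zeta_k+\text{a linear form in the initial contents of }W,$$

with coefficients independent of the tap vectors. The dependence on $\zeta$ is triangular with unit diagonal. We can thus choose the $a_{j,c}$ so that the part of the total added at $c$ that depends on $\zeta$ is $\sum_j\zeta_jy_{j,c}$.

After all waves, undo every gate other than the taps, in reverse order. The resulting map is

$$x\longmapsto x+\sum_j\zeta_jy_j+\Psi x,$$

where $\Psi x\perp Z\oplus W$ depends only on the contents of $W$. These contents have been restored. Repeating the procedure with injections omitted and tap vectors negated subtracts $\Psi x$. The composition is (4).

**Step 3: scheduling.** Give $p_c$ level $-h(c)-1$ and $q_c$ level $h(c)$. Give each addition the level of the register it writes, and give a tap at $c$ level $h(c)+1$.

A gate of level $\ell$ reads either a register of level $\ell-1$ or some $z_j$, which is never written. Two gates therefore commute unless their levels differ by exactly one.

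Run the level-$\ell$ gates of wave $j$ at time $2j+\ell$. This preserves the order of every noncommuting pair. Within a wave, such pairs are already ordered by level. For waves $j<j'$, the time difference is $2(j'-j)\pm1>0$.

Simultaneous gates have levels of equal parity, so they commute. At most three occur at each center: one writing $p_c$, one writing $q_c$, and one tap. There are $O(r+\rho')$ times, each costing $O_d(1)$ layers. The reverse schedule handles the undoing. This proves the bound for (4).

Every layer is self-adjoint for $\langle\cdot,\cdot\rangle$. Reversing the layers therefore realizes the adjoint $I+\sum_j[z_j,y_j]$ at the same cost. We can now add any linear function of the $Z$-component to the $Y$-component, and conversely. We call both kinds of operator *shears*. The inverse of a shear is a shear.

**Step 4: conjugation into $Z$.** A complement of $\ker(M-I)\cap\operatorname{im}(M-I)$ within $\ker(M-I)$ has dimension at least $n-2r$. Choose a subspace $Y'$ of this complement with dimension exactly $n-2r$. Then choose a complement $Z'$ of $Y'$ in $\mathbb R^S$ that contains $\operatorname{im}(M-I)$.

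Three shears carry $(Z',Y')$ to $(Z,Y)$:

- The projection of $Z'$ to $Z$ has codimension $\dim(Z'\cap Y)$. Let $Z_1$ be a complement of this projection in $Z$. Choose a linear map $Y\to Z_1$ that is bijective on $Z'\cap Y$. After the corresponding shear, the image of $Z'$ meets $Y$ trivially, so it is the graph of a linear map $Z\to Y$.
- A second shear carries this graph to $Z$.
- The image of $Y'$ is now complementary to $Z$, so it is the graph of a linear map $Y\to Z$. A third shear carries it to $Y$ and fixes $Z$.

Let $Q$ be the product of these shears. Then $QMQ^{-1}-I$ vanishes on $Y$ and has image in $Z$, so it is a linear combination of the operators $[z_j,z_k]$. The nodes $c_j$ lie in a connected set of size $O(r)$, and lifting realizes $QMQ^{-1}$ with $O(r)$ layers. Six shears then give $M$. □

*Proof of Theorem 2.* **Upper bound.** Let $v$ and $v'$ be distinct leaves of a breadth-first spanning tree of $G$. Deleting either one leaves a connected graph of diameter at most $2\rho$.

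First suppose that row $v$ of $M-I$ is zero. Each row of $I-M$ annihilates $\omega$, so it equals $x^\top L$ for a unique $x$ with $x_v=0$. Hence $M=I-XL$, where $X$ is supported on $(V\setminus\{v\})^2$ and has the same rank as $M-I$. Lemma 2 and lifting give the required bound. The same holds for $v'$.

For general $M$, put $\phi^\top=e_v^\top(M-I)/\omega_v$. Then $\phi^\top\omega=0$ and

$$M=(M-\omega\phi^\top)(I+\omega\phi^\top).$$

The first factor is admissible and differs from $I$ by $(I-\omega e_v^\top/\omega_v)(M-I)$. This matrix has rank at most $r$ and zero row $v$, so the previous case applies.

For the second factor, let $u=\omega_ve_v$ and $\gamma=1+\phi^\top u$. If $\gamma\ne0$, then

$$I+\omega\phi^\top=\big(I+\gamma^{-1}(\omega-u)\phi^\top\big)(I+u\phi^\top).$$

These factors are admissible. Their corrections have rank at most one and vanish in rows $v$ and $v'$, respectively. If $\gamma=0$, apply the same identity to each factor of $I+\omega\phi^\top=(I+\omega\phi^\top/2)^2$, for which $\gamma=1/2$.

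**Lower bound.** Fix an $r\times N$ matrix $\Phi$ of rank $r$ with $\Phi\omega=0$. The admissible operators $I+U\Phi$, for $U\in\mathbb R^{N\times r}$, form an affine space of dimension $rN$. The closure of $\mathcal P_{r-1}$ lies in an algebraic set of dimension at most $(r-1)N$, so it omits one of them.

Next, let $i$ and $j$ be at distance $\rho$. Entry $(i,j)$ vanishes on $\mathcal P_{\rho-1}$, but it is nonzero for the admissible operator $I+e_i(e_j/\omega_j-e_i/\omega_i)^\top$. Use the first example if $r\ge\rho$, and the second otherwise. □

### A.4 SEPARATIONS FROM POLYNOMIAL FILTERS

*Proof of Proposition 1.* Let $a,b$ be the two triangle nodes of degree two, and put $w=(e_a-e_b)/\sqrt2$. Then $Lw=w$.

On the invariant subspace $x_a=x_b$, the operator $L$ is represented by an irreducible symmetric tridiagonal matrix, so it has $N-1$ distinct eigenvalues. One of these equals 1 exactly when $A+I$ is singular on this subspace. Taking $2x_a$ as the first coordinate turns $(A+I)x=0$ into the same equation on a path with $N-1$ nodes. That path has adjacency eigenvalues $2\cos(k\pi/N)$ for $1\le k<N$, and none equals $-1$ when $3\nmid N$. Hence $L$ has $N$ distinct eigenvalues.

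Let $D=e_ae_a^\top+e_be_b^\top$. The block $L_{\{a,b\}}$ has eigenvalue $1/3$ on $e_a+e_b$ and eigenvalue $1$ on $w$. Consequently,

$$\Big(I+\tfrac35DL\Big)\Big(I-\tfrac12DL\Big)=I-\Big(\tfrac3{10}DLD-\tfrac1{10}D\Big)L=I-\tfrac15ww^\top.$$

This is the spectral filter with response $4/5$ at frequency 1 and response $1$ at all other frequencies. If it equals $p(L)$, then $p-1$ is a nonzero polynomial with $N-1$ distinct roots. □

*Proof of Theorem 3.* **Step 1: recursive projection.** Use $\langle x,y\rangle=x^\top Ly$ and $[a,b]=ab^\top L$. For $S\subsetneq V$, let $Q_S=I-L_S^{-1}L$, with $L_S^{-1}$ padded by zeros and $Q_\emptyset=I$. Thus $I-Q_S$ is the orthogonal projection onto $\mathbb R^S$, where the form is positive definite.

Suppose that $S$ is a subtree. Choose $c\in S$ so that every component of $S\setminus\{c\}$ has at most $|S|/2$ nodes. The components are nonadjacent, so $Q_{S\setminus\{c\}}$ is the product of their operators, which we realize recursively and in parallel.

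The nonzero vector $y=Q_{S\setminus\{c\}}e_c$ spans the orthogonal complement of $\mathbb R^{S\setminus\{c\}}$ in $\mathbb R^S$. Therefore

$$Q_S=\Big(I-\frac{[y,y]}{\langle y,y\rangle}\Big)Q_{S\setminus\{c\}}.$$

A subtree has diameter at most $\rho$. By Lemma 2 and lifting, the first factor costs $O_d(\rho)$ layers supported on $S$. The recursion has $O(\log N)$ levels, so $Q_S$ costs $O_d(\rho\log N)$ layers.

Take $S=V\setminus\{v\}$ for a leaf $v$. The vector $LQ_Sx$ vanishes on $S$, and also at $v$ because $\omega^\top L=0$. Since $Q_S$ preserves coordinate $v$, we have $Q_Sx=(x_v/\omega_v)\omega$. It follows that

$$\Pi=Q_S\big(I+e_ve_v^\top(\Pi-I)\big).$$

The second factor costs $O_d(\rho)$ layers by Theorem 2. This proves part 1.

**Step 2: trees with tunable frequencies.** Let $T_m$ consist of the first $m$ nodes of the infinite rooted binary tree in breadth-first order. Join its root to an external host node, where all functions are set to zero. Counting this edge in the degrees and in the denominator, define

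$$s(m)=\max_{f\ne0}\frac{\sum_{i\in T_m}\widetilde d_if_i^2}{\sum_{\text{edges }ij}(f_i-f_j)^2}.$$

If two copies of $T_m$ are attached to the same host in a larger tree, then $1/s(m)$ is an eigenvalue of that tree's $L$. Indeed, place a maximizer on one copy, its negative on the other, and zero elsewhere. The contributions at the host cancel, and multiplication by $\widetilde D^{1/2}$ gives an eigenvector.

Let $g_i$ be the indicator vector of the edges from the host to node $i$. Using edge differences as coordinates gives

$$s(m)=\lambda_{\max}\Big(\sum_i\widetilde d_i\,g_ig_i^\top\Big).$$

Testing on the host edge shows that $s(m)\ge2m$, and $s(1)=2$. Adding node $m$ adds $2g_mg_m^\top+g_{\mathrm{parent}(m)}g_{\mathrm{parent}(m)}^\top$ to the matrix, after padding it with zeros. Hence

$$0\le s(m)-s(m-1)\le3(1+\log_2m).\tag{5}$$

**Step 3: an approximate grid.** For a large integer $J$, set $R=J^2\log^2J$. For $1\le k\le J$, let $m_k$ be the least integer with $s(m_k)\ge R/k$. Then $2\le m_k\le R/k$. By (5), the numbers $\theta_k=R/s(m_k)$ satisfy

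$$k\ge\theta_k\ge k-\frac{3(1+\log_2R)k^2}{R}\ge k-\frac12$$

when $J$ is sufficiently large.

Take a balanced binary tree with $J$ leaves, and attach two copies of $T_{m_k}$ to its $k$th leaf. The resulting tree has maximum degree three, diameter $O(\log J)$, and size

$$J\le N=O(J^2\log^3J).$$

Every $\theta_k/R$ is a nonzero eigenvalue of its Laplacian.

**Step 4: the degree bound.** Suppose that $p$ has degree $K$ and $\|p(L)-\Pi\|_2\le1/3$. Put $g(t)=p(t/R)$ and $\Gamma=\max_{[0,J]}|g'|$. Then $2/3\le g(0)\le4/3$ and $|g(\theta_k)|\le1/3$. Since $0<\theta_1\le1$, we have $\Gamma\ge1/3$.

Every point of $[0,J]$ is within distance one of $0$ or some $\theta_k$. Thus $\max_{[0,J]}|g|\le4/3+\Gamma\le5\Gamma$. Markov's inequality for a polynomial of degree $K$ on an interval of length $J$ gives

$$\Gamma\le\frac{2K^2}{J}\max_{[0,J]}|g|\le\frac{10K^2}{J}\,\Gamma.$$

Therefore $K\ge\sqrt{J/10}=\Omega(N^{1/4}/\log^{3/4}N)$, proving part 2. □
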